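\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\setlist{nosep,leftmargin=*}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sinc}{\operatorname{sinc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{When Does the Best \(L^p\) Center Rise with the Exponent?}\\
True Skewness of Stable Laws}
\author{Claude}
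\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \(p\)-mean \(\nu_p\) of a random variable \(X\) is the constant that best
predicts \(X\) under the loss \(|X-c|^p\). Kovchegov called a law truly
positively skewed if \(\nu_p\) increases with \(p\). This notion applies to
heavy-tailed laws, for which moment skewness is undefined. Among stable laws,
however, it has been established only for the L\'evy distribution, whose
density is elementary.

We settle the question for the whole stable family. For every index
\(\alpha\in(0,2)\) and every skewness parameter \(\beta>0\), the map
\(p\mapsto\nu_p\) is strictly increasing on its full domain \([1,1+\alpha)\)
and stays above the mode. The proof adapts a likelihood-ratio argument that
Jeong used to order pass@\(k\)-optimal temperatures. For \(p<2\) we apply the
tilt along a steepest-descent path of the characteristic function. For \(p>2\)
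we apply it to the tails, after proving a single-crossing property by varying
\(\beta\) along level curves of a harmonic function.

We also prove monotonicity at all exponents for non-Gaussian limits of shifted
sums of gamma variables. An exactly solvable two-sided family shows that a
L\'evy density which is larger on the right does not suffice in general.
\end{abstract}

\section{Introduction}

The median and the mean are the cases \(p=1\) and \(p=2\) of a continuum of
centers \(\nu_p\). Kovchegov \cite{kov} proposed calling a law \emph{truly
positively skewed} when the entire curve \(p\mapsto\nu_p\) increases. The usual
skewness coefficients compare only two points of this curve. For instance, the
third central moment is positive exactly when \(\nu_4>\nu_2\). He verified the
property for the gamma, log-normal and Pareto laws and for suitable beta laws.
Kovchegov, Negr\'on, Pertel and Wang \cite{knpw} then treated the Weibull,
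skew-normal and L\'evy laws, and stressed that the notion does not need a
finite mean.

Stable laws are the natural test of that advantage. They carry a parameter
\(\beta\) named skewness, yet apart from the Gaussian they have no third
moment, and for \(\alpha\leq1\) no mean. The criteria of \cite{kov,knpw}
require control of the shape of the density. The L\'evy law (\(\alpha=1/2\),
\(\beta=1\)) has an elementary density. For the other one-sided stable laws,
\cite[Section~2.4]{knpw} suggests numerical checks at given parameter values,
and that criterion does not apply to laws supported on the whole line.

We address the question left open there:
\begin{quote}
Do the \(p\)-means of every stable law with \(\beta>0\) increase with \(p\),
throughout the range in which they are defined?
\end{quote}
They do. The idea comes from Jeong's analysis of sampling temperature
\cite{jeong}, which also concerns the minimizer of the expectation of a power.
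He writes the derivative of the objective, up to a positive factor, as the mean
of a fixed response under a law depending on the exponent. Raising the exponent
tilts that law toward larger responses. Derivative signs are therefore nested,
and the optimizers are ordered. The argument does not care on which space the
tilted law lives. Our main task is to find spaces on which the tilt has a
provable direction, although the stable density is not explicit.

The paper contributes:
\begin{enumerate}
\item a proof that every asymmetric stable law is truly skewed in the direction
of \(\beta\) (Theorem~\ref{thm:main});
\item the two estimates behind it, namely a slope bound for the
steepest-descent path that is uniform in \(\beta\) and in the center
(Lemma~\ref{lem:slope}), and a comparison of the two tails at equal probability
levels (Lemma~\ref{lem:tails});
\item monotonicity at all exponents for one-sided gamma convolutions
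(Theorem~\ref{thm:gamma}), and an explicit boundary beyond which it fails in a
two-sided family (Proposition~\ref{prop:phase}).
\end{enumerate}

Likelihood-ratio comparisons \cite{karlin}, Zolotarev's contour \cite{zol},
Bondesson's product theorem \cite{bon15} and Ehrhard's inequality \cite{ehr}
are established tools. We state the form of each that we need, and
Section~\ref{sec:related} separates them from what is new.

\section{Population \texorpdfstring{\(p\)}{p}-means}
\label{sec:setup}

Every random variable \(X\) considered below has a density \(f\) and a unique
median. For \(q\geq0\) with \(\E|X|^q<\infty\), define the \emph{score}
\[
S_c(q)=\E\bigl[\sgn(X-c)\,|X-c|^q\bigr],\qquad c\in\R.
\]
As a function of \(c\) it is continuous and nonincreasing, with a unique zero.
For \(p=q+1\), that zero is the \emph{\(p\)-mean} \(\nu_p\). Thus
\begin{equation}
S_c(p-1)>0\quad\Longleftrightarrow\quad c<\nu_p.
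\label{eq:sign}
\end{equation}
If \(\E|X|^p<\infty\), then \(\partial_c\E|X-c|^p=-pS_c(p-1)\), so \(\nu_p\)
minimizes the expected loss. Following \cite{knpw}, we write \(\nu_0\) for the
mode. Stable laws are unimodal \cite{yam}.

The \(p\)-means commute with affine maps, so location and scale may be chosen
freely. For a stable law with \(0<\alpha<2\) and \(0<\beta\leq1\), we take
\(\E e^{itX}=e^{-\psi(t)}\) for \(t>0\), where
\begin{equation}
\psi(t)=
\begin{cases}
t^\alpha e^{-i\alpha\theta_0},&\alpha\neq1,\\
t\,(b+i\log t),&\alpha=1,
\end{cases}
\qquad
\theta_0=\frac1\alpha\arctan\Bigl(\beta\tan\frac{\pi\alpha}2\Bigr),
\quad b=\frac{\pi}{2\beta}.
\label{eq:psi}
\end{equation}
The parameters satisfy
\begin{equation}
0<\theta_0\leq\frac\pi2\quad(\alpha<1),\qquad
b\geq\frac\pi2\quad(\alpha=1),\qquad
\frac\pi2-\frac\pi\alpha\leq\theta_0<0\quad(\alpha>1).
\label{eq:range}
\end{equation}
Since \(\E|X|^q<\infty\) exactly for \(q<\alpha\), the \(p\)-means are defined
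for \(1\leq p<1+\alpha\). Put \(\alpha_*=\min(\alpha,1)\) and
\(\sinc x=(\sin x)/x\), with \(\sinc0=1\).

\subsection{Background: the score at the origin}

The score is classical at the center \(c=0\). It tells us on which side of the
origin each \(p\)-mean lies.

\begin{proposition}[Background signs]
\label{prop:origin}
Let \(X\) be as in \eqref{eq:psi}. If \(\alpha<1\), then \(\nu_p>0\) for
\(1\leq p<1+\alpha\). If \(\alpha>1\), then \(\nu_p\) has the sign of \(p-2\)
on that range.
\end{proposition}

\begin{proof}
Zolotarev's moment formula \cite[Section~2.6]{zol} reads
\[
\E[X^q;X>0]=\frac1\pi\,\Gamma(q)\,\Gamma\Bigl(1-\frac q\alpha\Bigr)
\sin\Bigl(q\Bigl(\frac\pi2+\theta_0\Bigr)\Bigr),\qquad0<q<\alpha.
\]
Passing from \(X\) to \(-X\) changes the sign of \(\theta_0\). Subtracting,
\[
S_0(q)=\frac{2\theta_0}\pi\,\Gamma(1+q)\,\Gamma\Bigl(1-\frac q\alpha\Bigr)
\cos\frac{\pi q}2\,\sinc(q\theta_0),
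\]
and this extends to \(q=0\) by continuity. As \(q|\theta_0|<\pi/2\), the sign is
that of \(\theta_0\cos(\pi q/2)\). Now use \eqref{eq:sign}.
\end{proof}

Ordering two \(p\)-means on the same side of the origin requires the score at
\(c\neq0\), where this formula is not available.

\section{A monotone-center theorem}
\label{sec:main}

Fix a center \(c\) and an interval \(I\) of exponents.

\begin{assumption}[Sign-aligned weights]
\label{ass:tilt}
There are a nonzero measure \(\mu\), a function \(\varepsilon\) with values
\(\pm1\), positive \(\mu\)-integrable functions \(w_q\), and constants
\(K(q)>0\) such that
\[
S_c(q)=K(q)\int\varepsilon\,w_q\dd\mu,\qquad q\in I.
\]
Moreover, \(\mu\)-almost everywhere, \(q\mapsto w_q\) is strictly increasing
where \(\varepsilon=1\) and strictly decreasing where \(\varepsilon=-1\).
\end{assumption}

Let \(P_q\) be the probability law proportional to \(w_q\mu\). The score
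\(S_c(q)\) is a positive multiple of \(\E_{P_q}\varepsilon\). The next result is
the form of \cite[Lemma~3.2 and Theorem~3.3]{jeong} suited to this setting.

\begin{lemma}[The exponent nests the score signs]
\label{lem:nested}
Under Assumption~\ref{ass:tilt}, for \(q<q'\) in \(I\),
\[
S_c(q)\geq0\quad\Longrightarrow\quad S_c(q')>0.
\]
\end{lemma}

\begin{proof}
The likelihood ratio of \(P_{q'}\) to \(P_q\) is proportional to
\(L=w_{q'}/w_q\). By assumption \(\varepsilon L>\varepsilon\) almost everywhere.
Hence
\[
\E_{P_{q'}}\varepsilon=\frac{\E_{P_q}[\varepsilon L]}{\E_{P_q}L}
>\frac{\E_{P_q}\varepsilon}{\E_{P_q}L}\geq0.
\qedhere
\]
\end{proof}

\begin{corollary}[Ordered centers]
\label{cor:order}
Let \(p<p'\). If Assumption~\ref{ass:tilt} holds at \(c=\nu_p\) on an interval
containing \(p-1\) and \(p'-1\), then \(\nu_p<\nu_{p'}\).
\end{corollary}

\begin{proof}
We have \(S_c(p-1)=0\), so \(S_c(p'-1)>0\). Apply \eqref{eq:sign}.
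\end{proof}

One source of such weights is the familiar crossing condition
\cite{vz79,mac,kov}. Define the tail difference
\[
D_c(y)=\Pr\{X>c+y\}-\Pr\{X<c-y\},\qquad y>0.
\]
For \(q>0\),
\begin{equation}
S_c(q)=q\int_0^\infty y^{q-1}D_c(y)\dd y.
\label{eq:tailscore}
\end{equation}

\begin{lemma}[Weights from one tail crossing]
\label{lem:cross}
Suppose \(D_c\not\equiv0\) and, for some \(y_0>0\), that \(D_c\leq0\) on
\((0,y_0)\) and \(D_c\geq0\) on \((y_0,\infty)\). Then
Assumption~\ref{ass:tilt} holds on \(\{q>0:\E|X|^q<\infty\}\).
\end{lemma}

\begin{proof}
In \eqref{eq:tailscore} take \(\mu=|D_c(y)|\dd y\),
\(\varepsilon=\sgn(y-y_0)\), \(w_q=(y/y_0)^{q-1}\) and \(K(q)=qy_0^{q-1}\).
\end{proof}

Our main result is unconditional.

\begin{theorem}[True skewness of stable laws]
\label{thm:main}
Let \(X\) be stable with index \(\alpha\in(0,2)\) and skewness parameter
\(\beta\in[-1,1]\). If \(\beta>0\), then
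\[
\nu_0<\nu_p<\nu_{p'}\qquad\text{whenever }1\leq p<p'<1+\alpha.
\]
If \(\beta<0\) the inequalities are reversed, and if \(\beta=0\) all these
centers coincide.
\end{theorem}

The last two cases follow by reflection and symmetry. In
Sections~\ref{sec:kernel} and~\ref{sec:tails} we therefore assume \(\beta>0\)
and the normalization \eqref{eq:psi}.

\section{A steepest-descent representation of the score}
\label{sec:kernel}

This section treats \(0\leq q<\alpha_*\). Call a center \(c\)
\emph{admissible} if \(\alpha=1\) or \((1-\alpha)c>0\). By
Proposition~\ref{prop:origin}, \(\nu_p\) is admissible for
\(1\leq p<1+\alpha_*\).

Fix an admissible \(c\). The exponent of \(X-c\) is
\(\psi_c(\zeta)=\psi(\zeta)+ic\zeta\), which is holomorphic off
\((-\infty,0]\). In polar coordinates,
\begin{equation}
\Im\psi_c(\rho e^{i\theta})=
\begin{cases}
\rho^\alpha\sin\bigl(\alpha(\theta-\theta_0)\bigr)+c\rho\cos\theta,
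&\alpha\neq1,\\
\rho\,\bigl[(b-\theta)\sin\theta+(c+\log\rho)\cos\theta\bigr],&\alpha=1.
\end{cases}
\label{eq:im}
\end{equation}
Let \(J\) be \((-\pi/2,\theta_0)\), \((-\pi/2,\pi/2)\) or \((\theta_0,\pi/2)\)
according as \(\alpha<1\), \(\alpha=1\) or \(\alpha>1\). In each case
\(0\in J\). For \(\theta\in J\), the expression \eqref{eq:im} vanishes at exactly
one radius \(\rho(\theta)>0\), given by
\begin{equation}
\rho(\theta)^{1-\alpha}=\frac{\sin(\alpha(\theta_0-\theta))}{c\cos\theta}
\quad(\alpha\neq1),\qquad
\log\rho(\theta)=-c-(b-\theta)\tan\theta\quad(\alpha=1).
\label{eq:path}
\end{equation}
Write \(\rho_0=\rho(0)\) and \(s(\theta)=-\rho'(\theta)/\rho(\theta)\). Define
\[
\kappa(x)=-(x\cot x)'=\frac{x}{\sin^2x}-\cot x,\qquad0<x<\pi.
\]
The Taylor coefficients of \(1-x\cot x\) are nonnegative, so \(\kappa\) is
positive and strictly increasing.

\begin{lemma}[Uniform slope bound]
\label{lem:slope}
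For \(\theta\in J\),
\[
s(\theta)\geq\kappa\bigl(\alpha_*(\tfrac\pi2-\theta)\bigr)
\qquad\text{and}\qquad s(\theta)>-\tan\theta.
\]
\end{lemma}

\begin{proof}
Put \(\phi=\pi/2-\theta\in(0,\pi)\), so that \(\tan\theta=\cot\phi\). For
\(\alpha\neq1\), differentiating \eqref{eq:path} gives
\[
s(\theta)=\frac{\alpha\cot(\alpha(\theta_0-\theta))-\cot\phi}{1-\alpha}.
\]
If \(\alpha<1\), then \eqref{eq:range} gives
\(0<\alpha(\theta_0-\theta)\leq\alpha\phi<\pi\), and so
\(\cot(\alpha(\theta_0-\theta))\geq\cot(\alpha\phi)\). If \(\alpha>1\), it gives
\(0<\alpha(\theta-\theta_0)\leq\pi-\alpha\phi\). Then \(\alpha\phi<\pi\) and
\(\cot(\alpha(\theta_0-\theta))\leq\cot(\alpha\phi)\). Taking account of the
sign of \(1-\alpha\), in both cases
\[
s(\theta)\geq\frac{\alpha\cot(\alpha\phi)-\cot\phi}{1-\alpha}
=\frac1{1-\alpha}\int_\alpha^1\kappa(a\phi)\dd a.
\]
For \(\alpha=1\), since \(b-\theta\geq\phi\),
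\[
s(\theta)=\frac{b-\theta}{\sin^2\phi}-\cot\phi\geq\kappa(\phi).
\]
Thus \(s(\theta)\) is always at least the average of the increasing function
\(a\mapsto\kappa(a\phi)\) over the interval with endpoints \(\alpha\) and \(1\).
That average is at least \(\kappa(\alpha_*\phi)\). It is also at least the
average over \((0,1)\), which equals \(1/\phi-\cot\phi>-\tan\theta\).
\end{proof}

In particular, \(\rho(\theta)\) increases as \(\theta\) decreases. Let
\(\mathcal C\) be the path \(\rho(\theta)e^{i\theta}\), traversed in that
direction. For \(\beta<1\) it starts at the origin. For \(\beta=1\) it starts on
the positive imaginary axis, and we prepend the vertical segment from the
origin, on which \(\theta=\pi/2\).

Appendix~\ref{app:contour} checks that \(\lambda=\psi_c(\zeta)\) increases from
\(0\) to \(\infty\) along \(\mathcal C\). We may therefore regard \(\rho\) and
\(\theta\) as functions of \(\lambda\). The appendix also justifies the
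deformation
\begin{equation}
\int_0^\infty t^{-q}e^{-\psi_c(t)}\psi_c'(t)\dd t
=\int_0^\infty\rho^{-q}e^{-iq\theta}e^{-\lambda}\dd\lambda,
\qquad q<\alpha_*,
\label{eq:deform}
\end{equation}
in which both integrals converge absolutely.

\begin{proposition}[Kernel representation]
\label{prop:kernel}
Let \(c\) be admissible and \(0\leq q<\alpha_*\), and put
\(C_q=\frac2\pi\Gamma(1+q)\cos\frac{\pi q}2>0\). Then
\begin{align}
S_c(q)&=C_q\int_0^\infty\theta\,\rho^{-q}\sinc(q\theta)\,e^{-\lambda}\dd\lambda,
\label{eq:kernel}\\
f'(c)&=\frac1\pi\int_0^\infty\theta\,\rho^{2}\sinc(2\theta)\,
e^{-\lambda}\dd\lambda.
\label{eq:fprime}
\end{align}
\end{proposition}

\begin{proof}
For \(0<q<1\) we have
\(\sgn(x)|x|^q=C_q\int_0^\infty t^{-q-1}\sin(tx)\dd t\), and the integral of the
absolute value is a constant multiple of \(|x|^q\). For \(0<q<\alpha_*\),
Fubini's theorem and an integration by parts give
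\[
S_c(q)=C_q\Im\int_0^\infty\frac{e^{-\psi_c(t)}-1}{t^{q+1}}\dd t
=-\frac{C_q}q\Im\int_0^\infty t^{-q}e^{-\psi_c(t)}\psi_c'(t)\dd t.
\]
Now \eqref{eq:deform} yields \eqref{eq:kernel}, and the case \(q=0\) follows by
dominated convergence. By Fourier inversion,
\[
f'(c)=\frac1\pi\Im\int_0^\infty te^{-\psi_c(t)}\dd t
=\frac1{2\pi}\Im\int_0^\infty t^2e^{-\psi_c(t)}\psi_c'(t)\dd t.
\]
Equation \eqref{eq:deform} with \(q=-2\) gives \eqref{eq:fprime}.
\end{proof}

The positive part of \eqref{eq:kernel} comes from radii below \(\rho_0\), and
the power \(\rho^{-q}\) shifts weight toward them as \(q\) grows. On that same
part the factor \(\sinc(q\theta)\) decreases. The slope bound shows that the
power prevails.

\begin{proposition}[Aligned weights for \(q<\alpha_*\)]
\label{prop:low}
Assumption~\ref{ass:tilt} holds on \([0,\alpha_*)\) at every admissible center.
\end{proposition}

\begin{proof}
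In \eqref{eq:kernel} take
\[
\mu=e^{-\lambda}\dd\lambda,\qquad\varepsilon=\sgn\theta,\qquad
w_q=|\theta|\Bigl(\frac{\rho_0}\rho\Bigr)^q\sinc(q\theta),\qquad
K(q)=C_q\rho_0^{-q}.
\]
The angle \(\theta\) vanishes at only one value of \(\lambda\). Elsewhere, for
\(0<q<\alpha_*\),
\begin{equation}
\partial_q\log w_q
=\log\frac{\rho_0}\rho-\frac{1-q\theta\cot(q\theta)}q
=\log\frac{\rho_0}\rho-\int_0^{|\theta|}\kappa(qu)\dd u.
\label{eq:logw}
\end{equation}
If \(\theta<0\), then \(\rho>\rho_0\), and \eqref{eq:logw} is negative. If
\(\theta>0\), Lemma~\ref{lem:slope} and the monotonicity of \(\kappa\) give
\[
\log\frac{\rho_0}\rho\geq\int_0^\theta s(u)\dd u
\geq\int_{\pi/2-\theta}^{\pi/2}\kappa(\alpha_*u)\dd u
\geq\int_0^\theta\kappa(\alpha_*u)\dd u
>\int_0^\theta\kappa(qu)\dd u.
\]
The first inequality is an equality except on the vertical segment. Hence
\eqref{eq:logw} is positive.
\end{proof}

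Formula \eqref{eq:fprime} has the shape of \eqref{eq:kernel} at \(q=-2\), so the
same comparison locates the mode.

\begin{corollary}[Position of the mode]
\label{cor:mode}
We have \(f'(\nu_1)<0\), and therefore \(\nu_0<\nu_1\).
\end{corollary}

\begin{proof}
Take \(c=\nu_1\), so that \(\int\theta e^{-\lambda}\dd\lambda=0\). Put
\(W=(\rho/\rho_0)^2\sinc(2\theta)\). For \(\theta>0\) we have \(\rho<\rho_0\), so
\(W<1\). For \(\theta<0\), integrating the second bound of
Lemma~\ref{lem:slope} gives \(\rho/\rho_0>1/\cos\theta\), so
\(W>(\tan\theta)/\theta>1\). Thus
\[
f'(c)=\frac{\rho_0^2}\pi\int_0^\infty\theta\,(W-1)\,e^{-\lambda}\dd\lambda<0,
\]
and unimodality gives the conclusion.
\end{proof}

\section{A tail comparison beyond the mean}
\label{sec:tails}

Now let \(1<\alpha<2\). The kernel formula stops at \(q=1\), and the remaining
exponents need a different argument. We use the fact that stable densities with
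\(\alpha>1\) are positive on the whole line.

We also use generalized gamma convolutions (GGCs), the weak limits of finite
sums of independent gamma variables. The Laplace transform \(M\) of a GGC
extends holomorphically and without zeros to \(\mathbb C\setminus(-\infty,0]\).
It satisfies
\begin{equation}
-\frac{M'(\zeta)}{M(\zeta)}=a+\int_{(0,\infty)}\frac{U(\mathrm dt)}{t+\zeta}
\label{eq:thorin}
\end{equation}
for some \(a\geq0\) and some nonnegative measure \(U\). Positive stable laws are
GGCs \cite[Chapter~3]{bon92}, and a product of two independent GGC variables is
again a GGC \cite{bon15}.

\begin{lemma}[The two tails at equal probability]
\label{lem:tails}
If \(x,y>0\) and \(\Pr\{X>x\}=\Pr\{X<-y\}\), then
\[
xf(x)\leq yf(-y).
\]
\end{lemma}

\begin{proof}
For \(\pi-\pi/\alpha\leq\omega\leq\pi/\alpha\), let \(X_\omega\) be the stable
variable obtained from \eqref{eq:psi} by replacing \(\theta_0\) with
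\(\omega-\pi/2\). Then \(\Pr\{X_\omega>0\}=\omega/\pi\). With
\(\omega_0=\pi/2+\theta_0<\pi/2\), the variable \(X\) has the law of
\(X_{\omega_0}\), and \(-X\) has the law of \(X_{\pi-\omega_0}\). The density of
\(X_\omega\) has the convergent expansion \cite[Section~2.4]{zol}
\[
f_\omega(x)=\frac1{\pi x}\sum_{n\geq1}
\frac{(-1)^{n-1}\Gamma(1+n/\alpha)}{n!}\,x^n\sin(n\omega),\qquad x>0.
\]
Let \(T\) be a unit exponential variable, and define the entire function
\[
\Lambda(z)=\sum_{n\geq0}\frac{(-1)^n\Gamma(1+n/\alpha)}{n!}\,e^{nz}
=\E\exp\bigl(-e^zT^{1/\alpha}\bigr).
\]
Put \(u(v,\omega)=\Pr\{X_\omega>e^v\}\). Integrating the density series from
\(0\) to \(e^v\), and then differentiating term by term, we obtain
\begin{equation}
\pi\,\partial_vu=\Im\Lambda(v+i\omega)<0,\qquad
\pi\,\partial_\omega u=\Re\Lambda(v+i\omega).
\label{eq:harmonic}
\end{equation}

Let \(V\) be positive stable and independent of \(T\), with
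\(\E e^{-\zeta V}=\exp(-\zeta^{1/\alpha})\). Let \(M\) be the Laplace transform
of the GGC variable \(TV\). Conditioning on \(T\) gives
\(\Lambda(z)=M(e^{\alpha z})\) for real \(z\), and hence for
\(|\Im z|<\pi/\alpha\). For \(0<\Im z<\pi/\alpha\), the point
\(\zeta=e^{\alpha z}\) lies in the upper half-plane, and \eqref{eq:thorin} gives
\begin{equation}
\Im\frac{\Lambda'(z)}{\Lambda(z)}
=-\alpha\Im\Bigl(a\zeta+\int\frac{\zeta}{t+\zeta}\,U(\mathrm dt)\Bigr)\leq0.
\label{eq:pick}
\end{equation}

Let \(u_0=\Pr\{X>x\}\in(0,\omega_0/\pi)\). For each
\(\omega\in[\omega_0,\pi-\omega_0]\), the function \(u(\cdot,\omega)\) decreases
strictly from \(\omega/\pi\) to \(0\). The equation \(u(v,\omega)=u_0\) therefore
defines a smooth function \(v(\omega)\), with \(v(\omega_0)=\log x\) and
\(v(\pi-\omega_0)=\log y\). By \eqref{eq:harmonic},
\[
v'(\omega)+i=-\frac{\overline\Lambda}{\Im\Lambda},
\]
where \(\Lambda\) is evaluated at \(v(\omega)+i\omega\). Along this level curve
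set \(h(\omega)=-\Im\Lambda=\pi e^vf_\omega(e^v)\). In the interior of the
interval,
\[
h'(\omega)=-\Im\bigl(\Lambda'\cdot(v'+i)\bigr)
=\frac{|\Lambda|^2}{\Im\Lambda}\,\Im\frac{\Lambda'}\Lambda\geq0,
\]
by \eqref{eq:harmonic} and \eqref{eq:pick}. Hence
\(\pi xf(x)=h(\omega_0)\leq h(\pi-\omega_0)=\pi yf(-y)\).
\end{proof}

\begin{proposition}[Aligned weights beyond the mean]
\label{prop:high}
If \(2<p<1+\alpha\), then Assumption~\ref{ass:tilt} holds at \(c=\nu_p\) on
\((0,\alpha)\).
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:origin}, \(c>0\). For \(0<y\leq c\),
\[
D_c(y)\leq\Pr\{X>0\}-\Pr\{X<0\}=2\theta_0/\pi<0.
\]
If \(y>c\) and \(D_c(y)=0\), Lemma~\ref{lem:tails} gives
\((y+c)f(c+y)\leq(y-c)f(c-y)\). Since \(f>0\), it follows that
\[
D_c'(y)=f(c-y)-f(c+y)>0.
\]
Every zero of \(D_c\) is thus a strict upward crossing, so there is at most one.
There is at least one, because the integral \eqref{eq:tailscore} vanishes at
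\(q=p-1\). Lemma~\ref{lem:cross} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:mode} gives \(\nu_0<\nu_1\). Proposition~\ref{prop:low} and
Corollary~\ref{cor:order} show that \(\nu_p\) is strictly increasing on
\([1,1+\alpha_*)\). This completes the proof for \(\alpha\leq1\).

For \(\alpha>1\), Proposition~\ref{prop:high} and Corollary~\ref{cor:order} give
strict increase on \((2,1+\alpha)\). Proposition~\ref{prop:origin} joins the two
ranges, since \(\nu_p<\nu_2=0<\nu_{p'}\) whenever \(1\leq p<2<p'<1+\alpha\).
\end{proof}

\section{Gamma convolutions and an exact phase boundary}
\label{sec:gamma}

A stable law with \(\beta>0\) has a L\'evy density that is larger on the right
than on the left. One might expect this alone to order the \(p\)-means. For laws
built from gamma variables it does when there are no negative jumps, but it can
fail otherwise.

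Let \(\mathcal G\) be the class of nondegenerate weak limits of variables
\(a+G_1+\dots+G_n\), where \(a\in\R\) and the \(G_j\) are independent gamma
variables of arbitrary shapes and scales. These laws are self-decomposable, so
they have densities \cite[Section~27]{sato}. The class contains every
nondegenerate GGC. Examples are generalized inverse Gaussian laws, positive
definite quadratic forms in centered Gaussian vectors, and sums of independent
log-normal or Pareto variables \cite{bon92}.

\begin{theorem}[Upward regime]
\label{thm:gamma}
If \(X\in\mathcal G\) is not Gaussian, then \(\nu_p\) is strictly increasing on
\(\{p\geq1:\E|X|^{p-1}<\infty\}\).
\end{theorem}

\begin{proof}
Let \(N\) be standard normal, with distribution function \(\Phi\). We first show
that \(X\) has the law of \(g(N)\) for a convex increasing \(g\).

Each gamma variable has such a representation \cite{vz64}. A shifted sum of
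\(n\) of them is therefore a convex function of a standard Gaussian vector in
\(\R^n\). Ehrhard's inequality \cite{ehr} states that
\(A\mapsto\Phi^{-1}(\gamma_n(A))\) is concave under Minkowski combinations of
convex sets, where \(\gamma_n\) is standard Gaussian measure. Applied to
sublevel sets, it shows that \(\Phi^{-1}\circ F\) is concave for the distribution
function \(F\) of the sum. Hence \(F^{-1}\circ\Phi\) is convex. Under weak
convergence, quantile functions converge at the continuity points of the limit,
so convexity passes to \(X\). The resulting \(g\) is continuous, and it is
strictly increasing because \(X\) has no atoms. In particular, the median is
unique and equals \(g(0)\).

The function \(m(z)=g(z)+g(-z)\) is even and convex. If it were constant, \(g\)
would be affine and \(X\) Gaussian. Thus \(m\) is nondecreasing and unbounded on
\([0,\infty)\). It also follows that \(X\) is not symmetric, so
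\(D_c\not\equiv0\) for every \(c\).

Given \(c\geq\nu_1\), let \(z_0\geq0\) be the least solution of \(m(z_0)=2c\).
Put \(A(z)=g(z)-c\) and \(B(z)=c-g(-z)\). Both are increasing, \(A-B=m-2c\), and
\[
D_c(y)=\Pr\{A(N)>y\}-\Pr\{B(N)>y\}.
\]
Set \(y_0=A(z_0)=B(z_0)=(g(z_0)-g(-z_0))/2\).

If \(y>y_0\) and \(B(z)>y\), then \(z>z_0\), so \(A(z)\geq B(z)>y\). Hence
\(D_c(y)\geq0\). If \(0<y<y_0\) and \(A(z)>y\), then \(z>0\). Either
\(z\leq z_0\) and \(B(z)\geq A(z)>y\), or \(z>z_0\) and \(B(z)>y_0>y\). Hence
\(D_c(y)\leq0\).

For \(c=\nu_1\) we have \(y_0=0\), and \eqref{eq:tailscore} gives
\(\nu_p>\nu_1\) for all \(p>1\) in the domain. For \(c=\nu_p\) with \(p>1\) we
then have \(y_0>0\). Lemma~\ref{lem:cross} and Corollary~\ref{cor:order} finish
the proof.
\end{proof}

For the two-sided case, consider
\[
Y_\ell=T+\ell\,(G-G'),\qquad\ell>0,
\]
where \(T,G,G'\) are independent, \(T\) is unit exponential, and \(G,G'\) are
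gamma with unit scale and shape \(1/(2\ell^2)\). For every \(x>0\), the L\'evy
density of \(Y_\ell\) at \(x\) exceeds its value at \(-x\) by \(e^{-x}/x\).

\begin{proposition}[Phase boundary and downward regime]
\label{prop:phase}
Let \(d=2^{2/3}-2^{1/3}\) and
\[
\ell_*=\Bigl(\frac{64+20d^2-20d^3-d^5}{30d}-3\Bigr)^{1/2}\approx1.913.
\]
For \(Y_\ell\) we have \(\nu_2=1\) and \(\nu_4=1+d\), and \(\nu_6-\nu_4\) has the
sign of \(\ell_*-\ell\).
\end{proposition}

\begin{proof}
The first five cumulants are \(1,\,2,\,2,\,6+6\ell^2,\,24\). The central moments
of orders two to five are therefore \(2,\,2,\,18+6\ell^2,\,64\). At
\(c=1+\delta\),
\begin{align*}
S_c(3)&=2-6\delta-\delta^3,\\
S_c(5)&=64-30(3+\ell^2)\delta+20\delta^2-20\delta^3-\delta^5.
\end{align*}
The first vanishes at \(\delta=d\). There the second equals
\(30d(\ell_*^2-\ell^2)\), and \eqref{eq:sign} gives the claim.
\end{proof}

For \(\ell>\ell_*\) the \(p\)-means thus rise and later fall. The partially
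skewed cases \(0<\beta<1\) of Theorem~\ref{thm:main} cannot be deduced from the
asymmetry of the L\'evy density alone.

\section{Related work and claim boundaries}
\label{sec:related}

\paragraph{True skewness.}
The definition is due to Kovchegov \cite{kov}, who gave criteria based on
stochastic dominance and on one crossing of \(f(c+y)\) with \(f(c-y)\). Related
crossing arguments go back to van Zwet \cite{vz79} and MacGillivray \cite{mac},
and Lemma~\ref{lem:cross} belongs to that tradition. The closest earlier result
is \cite[Theorem~2.11]{knpw}, which is the case \((\alpha,\beta)=(1/2,1)\) of
Theorem~\ref{thm:main}. Our theorem holds in the stronger sense used in
\cite{knpw}, which includes the mode. Theorem~\ref{thm:gamma} contains, for
\(p\geq1\), the gamma, log-normal, Pareto and L\'evy cases of \cite{kov,knpw}.

\paragraph{Stable laws and their centers.}
Integration along a path on which the exponent is real underlies Zolotarev's
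formulas for stable densities \cite{zol}. Kwa\'snicki \cite{kwa} developed this
path, under the name spine, for all L\'evy processes with completely monotone
jumps. What we add is the slope estimate and its use to compare fractional
scores. Simon \cite{simon} bounded the medians of positive stable laws. Gaunt
and Ouimet \cite{go} compared the mode, median and mean of generalized
hyperbolic and related laws.

\paragraph{Tilts and Gaussian convexity.}
The passage from a normalized derivative, through a tilt, to nested signs and
ordered optimizers follows Jeong \cite{jeong}, and rests on classical
likelihood-ratio theory \cite{karlin}. In \cite{jeong} the direction of the tilt
is a hypothesis, whereas here it is proved for the laws in question. The use of
Ehrhard's inequality to compare centers of a convex function of a Gaussian
vector is due to Kwapie\'n \cite{kwapien}, who treated the median and the mean.
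Theorem~\ref{thm:gamma} combines his idea with van Zwet's representation of
gamma laws.

\paragraph{Priority statement.}
Our claim concerns monotonicity over the whole continuum of exponents. To our
knowledge, this was previously known for no asymmetric stable law other than the
L\'evy law and its reflection. Comparisons among the mode, median and mean are
special cases, and we make no separate claim for them.

\section{Limitations and conclusion}

We do not treat the extension of \(p\)-means to \(0<p<1\) discussed in
\cite{kov}. We also do not prove that \(D_c\) changes sign at most once at every
center when \(0<\beta<1\). Section~\ref{sec:tails} shows this for \(\alpha>1\)
and centers above the mean, and the other cases are handled through the
characteristic function. Proposition~\ref{prop:phase} gives an obstruction for
two-sided gamma convolutions but does not classify them.

For stable laws the classification is complete. The \(p\)-means increase
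strictly when \(\beta>0\), are constant when \(\beta=0\), and decrease strictly
when \(\beta<0\), for every index \(0<\alpha<2\). On both sides of \(p=2\) the
reason is a power tilt toward the part of the score that is positive.

\appendix

\section{Additional proof details}
\label{app:contour}

Throughout, \(c\) is admissible and \(\mathcal C\) is the path of
Section~\ref{sec:kernel}.

\subsection{The ends of the path}

By \eqref{eq:path}, \(\rho(\theta)\to\infty\) at the left end of \(J\). If
\(\beta<1\), the weak inequalities in \eqref{eq:range} are strict, and
\(\rho(\theta)\to0\) at the right end.

If \(\beta=1\), the right end is \(\pi/2\), and \(\rho(\theta)\) tends to a
positive limit \(\rho_+\). This limit and the values of \(\psi_c\) on the
imaginary axis are
\[
\begin{array}{lll}
\alpha<1:&\rho_+=(\alpha/c)^{1/(1-\alpha)},&\psi_c(i\rho)=\rho^\alpha-c\rho,\\[2pt]
\alpha=1:&\rho_+=e^{-c-1},&\psi_c(i\rho)=-\rho(c+\log\rho),\\[2pt]
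\alpha>1:&\rho_+=(|c|/\alpha)^{1/(\alpha-1)},&\psi_c(i\rho)=|c|\rho-\rho^\alpha.
\end{array}
\]
In each case \(\psi_c(i\rho)\) is real and strictly increasing on
\((0,\rho_+)\).

For every \(\beta\in(0,1]\), then, \(\mathcal C\) meets each circle
\(|\zeta|=R\) exactly once. Its modulus and argument are monotone, so it is
locally rectifiable.

\subsection{The exponent increases along the path}

On the curved part of \(\mathcal C\), differentiating \eqref{eq:im} in
\(\log\rho\) gives
\[
\Im\bigl(\zeta\psi_c'(\zeta)\bigr)=
\begin{cases}
(1-\alpha)c\rho\cos\theta,&\alpha\neq1,\\
\rho\cos\theta,&\alpha=1.
\end{cases}
\]
This is positive because \(c\) is admissible. The derivative
\(\mathrm d\lambda/\mathrm d\theta=\zeta\psi_c'(\zeta)(i-s(\theta))\) is real, so
\[
\frac{\mathrm d\lambda}{\mathrm d\theta}
=-\bigl(1+s(\theta)^2\bigr)\Im\bigl(\zeta\psi_c'(\zeta)\bigr)<0.
\]
Thus \(\lambda\) increases strictly along \(\mathcal C\), starting from
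\(\psi_c(0)=0\). It tends to infinity by \eqref{eq:arc} below.

\subsection{Justification of the contour deformation}

For large \(R\), the arc of \(|\zeta|=R\) between the positive axis and
\(\mathcal C\) has angles \(\theta\in J\) with \(\theta\leq0\). On this arc,
\begin{equation}
\Re\psi_c(Re^{i\theta})\geq\delta R^{\alpha_*}
\label{eq:arc}
\end{equation}
for some \(\delta>0\) independent of \(R\). We check the three cases.

If \(\alpha=1\) and \(c+\log R\geq1\), the real part is
\[
R\bigl[(b-\theta)\cos\theta+(c+\log R)|\sin\theta|\bigr]
\geq R(\cos\theta+|\sin\theta|)\geq R.
\]
If \(\alpha\neq1\), it is
\(R^\alpha\cos(\alpha(\theta-\theta_0))+cR|\sin\theta|\), and
\(\alpha|\theta_0|<\pi/2\). For \(\alpha>1\) we have \(\theta_0<\theta\leq0\), so
it is at least \(R^\alpha\cos(\alpha\theta_0)-|c|R\). For \(\alpha<1\) we have
\(c>0\). Choose a small \(\eta>0\) with \(\alpha(\theta_0+\eta)<\pi/2\). The real
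part is then at least \(R^\alpha\cos(\alpha(\theta_0+\eta))\) when
\(|\theta|\leq\eta\), and at least \(cR\sin\eta-R^\alpha\) otherwise. This proves
\eqref{eq:arc}.

Let \(q<\alpha_*\). The function \(\zeta^{-q}e^{-\psi_c(\zeta)}\psi_c'(\zeta)\) is
holomorphic in the simply connected domain \(\mathbb C\setminus(-\infty,0]\). By
Cauchy's theorem, its integrals along the positive axis and along
\(\mathcal C\), between radii \(r\) and \(R\), differ only by two arc integrals.
The outer one tends to zero by \eqref{eq:arc}. The inner one is
\(O(r^{\alpha_*-q}|\log r|)\) and also tends to zero. Substituting
\(\lambda=\psi_c(\zeta)\) on \(\mathcal C\) gives \eqref{eq:deform}.

The same bounds show that the left side of \eqref{eq:deform} converges
absolutely. For the right side, choose \(a\) with \(\max(q,0)<a<\alpha_*\). Near
the origin \(\lambda=O(\rho^a)\), so \(\rho^{-q}\) is integrable at
\(\lambda=0\). At infinity, \eqref{eq:arc} gives
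\(\rho=O(\lambda^{1/\alpha_*})\), and the factor \(e^{-\lambda}\) ensures
convergence.

\end{document}
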